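# Ignoring the Age at Most Doubles the Age of Incorrect Information of a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Incorrect Information (AoII) penalizes both the size and the duration of an estimation error, and the policy that minimizes it tracks both. We ask how much a transmitter loses if it looks only at the current error. We work in the model of Chen and Ephremides. The error follows a lazy reflected random walk on $N\ge3$ levels with step probability $p\le1/3$, and AoII accumulates the absolute error. Updates cross an erasure channel with instant feedback, under a power constraint. We prove that the classical error-threshold policy achieves at most twice the minimum AoII, for every channel reliability and power budget. For each $N$ and each channel reliability, no stationary policy based on the current error has a better worst-case factor. When the budget $\alpha$ vanishes and $N\ge1/\alpha$, the factor is asymptotically below $1.24$. Finally, we give a source with long jumps for which ignoring the age costs a factor of at least order $\sqrt N$.

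## I. Introduction

A sensor with limited power must choose which changes of a process to report. The Age of Information (AoI) [1] judges this choice by the freshness of the receiver's information. The Age of Incorrect Information (AoII) [2] judges it by how long the receiver has been wrong.

Chen and Ephremides [3] study an AoII that also accounts for the size of the error. Their source moves between adjacent states, and their AoII is the sum of the mismatches since the estimate was last correct. They prove that the optimal policy is a mixture of two policies, each with a separate AoII threshold for every mismatch level. The thresholds are found numerically, by value iteration inside a bisection search.

The remote estimation literature offers a simpler rule: transmit when the current error exceeds a threshold. For symmetric unimodal models, this rule minimizes instantaneous distortion over both reliable and packet-drop channels [4]–[6]. It takes no account of how long an error has lasted. We ask how much AoII is lost by using it in the system of [3].

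The closest earlier comparisons concern an AoII that only distinguishes correct from incorrect estimates. Kam et al. [7] compare policies numerically for a binary source. Maatouk et al. [8] show that, for a two-state error process, the AoII-optimal policy is error-optimal, while the converse can fail. Salimnejad et al. [9] derive closed forms for randomized and threshold policies when the source jumps uniformly between its states. Recent work on more general sources and channels computes optimized policies [10], [11]. For AoI, a factor of two for stationary randomized scheduling is well known [12]. That argument relies on the age being reset only by deliveries, whereas AoII is also reset when the source returns to the estimate. We know of no approximation guarantee for an error-based policy under the AoII of [3].

Our contributions are as follows.

1. In the model of [3] with $N\ge3$, the error-threshold policy is within a factor of two of the optimum over all causal policies, using the same power budget (Theorem 1).
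2. No stationary policy based on the current error has a smaller worst-case factor (Theorem 2).
3. In the low-power limit with $N\ge1/\alpha$, the factor is below $1.24$ (Theorem 3).
4. No constant factor is possible if the source can jump (Theorem 4).

Section II describes the system. Section III develops the results, Section IV evaluates the bounds, and the appendices contain the proofs.

## II. System Overview

### A. Communication Model

Time is slotted. In slot $t$, the transmitter observes the source $X_t$ and either attempts a transmission ($a_t=1$) or stays idle ($a_t=0$). Attempts succeed independently with probability $p_s\in(0,1]$. We write $b_t=1$ if an update is delivered in slot $t$, and $b_t=0$ otherwise. Delivery and acknowledgment are instant, and the estimate $\hat X_t$ is the last sample delivered before slot $t$.

Let $n=N-1\ge2$ and $0<p\le1/3$. As in [3], between deliveries the mismatch $d_t\in\{0,\dots,n\}$ follows the chain

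$$P_{d,d}=1-2p,\qquad P_{d,d\pm1}=p\quad(0<d<n),\qquad P_{0,1}=P_{n,n-1}=2p. \tag{1}$$

In [3], this chain is a simplified description of a walk on a path. It is exact for a walk on a cycle of $2n$ points with the cyclic distance. We take (1) as the model everywhere except in Theorem 4.

The chain is reversible with weights $\omega_0=\omega_n=1/2$ and $\omega_d=1$ otherwise. It is stochastically monotone because $p\le1/3$. We write $Pv(d)=\sum_iP_{d,i}v(i)$.

### B. System Dynamic

Let $d_t^+=(1-b_t)d_t$. The system starts from $(d_0,\Delta_0)=(0,0)$, the next mismatch has law $P_{d_t^+,\cdot}$, and the AoII evolves as

$$\Delta_{t+1}=\mathbb 1\{d_{t+1}\neq0\}\,\big((1-b_t)\Delta_t+d_{t+1}\big). \tag{2}$$

An *excursion* is a maximal run of slots over which AoII accumulates. It starts in state $(1,1)$. Its last slot either contains a delivery or is followed by zero mismatch.

### C. Problem Formulation

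For a causal, possibly randomized policy $\phi$, let

$$\bar\Delta_\phi=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\Delta_t,\qquad \bar R_\phi=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}a_t .$$

Given a budget $\alpha\in(0,1)$, we call $\phi$ *feasible* if $\bar R_\phi\le\alpha$. Let $\Delta^*$ be the infimum of $\bar\Delta_\phi$ over feasible policies.

A policy is *age-blind* if its attempt probability is a fixed function of $d_t$. We describe such a policy by its delivery probabilities $q_d\in[0,p_s]$. The *error-threshold policy* with parameters $1\le L\le n$ and $0\le q<p_s$ has

$$q_d=0\quad(d<L),\qquad q_L=q,\qquad q_d=p_s\quad(d>L).$$

These policies form a continuous path from permanent silence to the *always-update* policy, which attempts whenever $d_t\ne0$. Let $\alpha_0$ be the transmission rate of the always-update policy. For $\alpha<\alpha_0$, let $\sigma$ be an error-threshold policy with rate exactly $\alpha$. For $\alpha\ge\alpha_0$, let $\sigma$ be the always-update policy and set $L=0$.

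Our goal is to bound $\bar\Delta_\sigma/\Delta^*$.

## III. Performance Analysis

### A. Age-Blind Policies

For an age-blind policy, we use the following quantities.

- $G_d$ is the expected number of slots with mismatch $d\ge1$ in one excursion.
- $h(d)$ is the expected number of slots left in the excursion, including the current one, when the mismatch is $d$. We set $h(0)=0$ and $m=h(1)=\sum_dG_d$.
- $p\,x_d$ is the probability that the mismatch, starting from $d$, reaches zero without a delivery. In particular, $x_0=1/p$.
- $r$ is the long-run number of excursions per slot.

**Lemma 1 (Excursion formulas).** *For an age-blind policy, $x_d$ is non-increasing and, for $d\ge1$,*

$$G_d=\omega_dPx(d),\qquad (1-q_d)G_d=\omega_dx_d,\qquad p(x_{d-1}-x_d)=\sum_{i\ge d}q_iG_i. \tag{3}$$

*Moreover, $1/r=\sum_{d\ge0}\omega_dx_d$, and the expected AoII is $rJ$, where $J=\sum_dG_d\,d\,h(d)$.*

*For an error-threshold policy, put $U=x_L>0$, $V=qG_L$ and $B=\sum_{d>L}G_d$. Then*

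$$\frac1p=U+\frac{L(V+p_sB)}p,\qquad h(L)=\Big(\frac{L(L-1)}2+L\omega_L\Big)U+L(V+B). \tag{4}$$

*Proof.* The identities follow from reversibility and a renewal argument. See Appendix A. ∎

Let $\eta$ be the function $h$ of the always-update policy. Then $p_s\eta(d)$ is the probability that, under this policy, an excursion at $d$ ends in a delivery. Together with $\eta=1+(1-p_s)P\eta$, this gives

$$\eta\text{ is non-decreasing},\qquad p_s\eta\le1,\qquad P\eta(d)\le\eta(d)\quad(d\ge1). \tag{5}$$

For a general policy, choose horizons along which the time-averaged laws of $d_t$ and $d_t^+$ converge. Denote the limits by $\pi$ and $\rho$. The next lemma is a version, for the chain (1), of the known distortion optimality of error thresholds [4]–[6].

**Lemma 2 (Smallest mismatch).** *For every feasible policy, $\pi$ and $\rho$ stochastically dominate the corresponding laws $\pi^\sigma$ and $\rho^\sigma$ of $\sigma$.*

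*Proof.* We apply a minimum principle to the balance equations. See Appendix B. ∎

Applying the lemma in both directions shows that $\alpha$ determines $\sigma$ uniquely.

### B. A Lower Bound for All Policies

Assume $\alpha<\alpha_0$. Unless stated otherwise, the excursion quantities now refer to $\sigma$.

The idea is to split each increment $d$ of AoII into two parts, $\gamma_d$ and $d-\gamma_d$. The first part cannot be kept small because a feasible policy starts too few excursions. The second part cannot be kept small because the transmitter must wait for the channel. Let $l=L(L+1)/2$, and define

$$\gamma_d=\begin{cases}d,&d\le L,\\ l/d,&d>L,\end{cases}\qquad\qquad c=\begin{cases}1/l,&L<n,\\ 2/(n^2+1),&L=n.\end{cases}$$

We also need the function

$$f(d)=\frac d{2p}\sum_{j=d}^{L-1}\Big(1-c\,\frac{j(j+1)}2\Big),$$

which vanishes at $d=0$ and for $d\ge L$. Each summand is positive, so $f(d)/d$ is non-negative and non-increasing. Taking second differences gives

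$$f(d)-Pf(d)=1-c\,d\,\gamma_d,\qquad 1\le d\le n. \tag{6}$$

The value of $c$ is the one that makes (6) hold at $d=L$.

Put $H=h-f$ and $k=H(1)/c$. Since $h(d)=1+(1-q_d)Ph(d)$, equation (6) yields $H(d)=w_d+(1-q_d)PH(d)$, where

$$w_d=cd^2\quad(d<L),\qquad w_L=q+(1-q)cL^2,\qquad w_d=1\quad(d>L).$$

Summing $w$ over an excursion, and solving the recursion on $\{0,\dots,L\}$, we obtain

$$ck=\sum_dG_dw_d>0,\qquad H(d)=c\,d\,(k-\kappa_d)\quad(d\le L),\qquad\text{where }\kappa_d=\frac{d^3-d}{12p}. \tag{7}$$

Finally, let $M=\sum_{d<L}G_d\,d\,f(d)$.

For the analysis only, stretch every slot to an independent exponential duration with mean one. Let $A$ be the integral of $\gamma_d$ over stretched time since the start of the current excursion. For an excursion under $\sigma$, let $y(a)$ be the expected value of $f(d)$ at the instant when $A=a$. An excursion that ends earlier contributes zero.

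**Lemma 3 (Median bound).** *We have $\int_0^ky(a)\,da\ge M/2$.*

*Proof.* The function $y$ is non-increasing, has total mass $M$, and has first moment at most $kM$. See Appendix C. ∎

**Proposition 1 (Lower bound).** *For $\alpha<\alpha_0$, we have $\Delta^*\ge rS/2$, where*

$$S=ck^2+M+2\sum_{d>L}G_d\,(d-\gamma_d)\,\eta(d).$$

*Proof.* We bound the two parts of AoII separately, using Lemmas 2 and 3 and a quadratic potential. See Appendix D. ∎

### C. The Factor of Two

**Lemma 4 (Comparison).** *For every error-threshold policy, $S\ge J$.*

*Proof.* We reduce the claim to inequalities in the three numbers $U$, $V$ and $B$. See Appendix E. ∎

**Theorem 1 (Performance guarantee).** *In the model (1)–(2), for all $N\ge3$, $p\in(0,1/3]$, $p_s\in(0,1]$ and $\alpha\in(0,1)$,*

$$\Delta^*\le\bar\Delta_\sigma\le2\Delta^*.$$

*Proof.* The policy $\sigma$ is feasible. If $\alpha<\alpha_0$, then $\bar\Delta_\sigma=rJ\le rS\le2\Delta^*$ by Lemma 1, Lemma 4 and Proposition 1. If $\alpha\ge\alpha_0$, then $\sigma$ is optimal, as shown at the end of Appendix D. ∎

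Thus one policy minimizes the average of every non-decreasing function of the mismatch, and is also within a factor of two of the minimum AoII.

**Theorem 2 (Sharpness).** *Fix $N\ge3$ and $p_s\in(0,1]$. Let $p\to0$, and let $\alpha$ be the rate of the error-threshold policy with $L=1$ and $q=\sqrt p$. Then $\Delta^*\le1+o(1)$, while the infimum of $\bar\Delta_\phi$ over feasible age-blind policies is at least $2-o(1)$.*

*Proof.* An age-blind policy waits a nearly geometric time before correcting an error, whereas an AoII threshold waits a nearly fixed time. See Appendix F. ∎

### D. Low Power and Long Jumps

The budget in Theorem 2 suffices to correct almost every error. When power is scarce, the age helps less.

**Theorem 3 (Low power).** *Fix $p\in(0,1/3]$ and $p_s\in(0,1]$. If $\alpha\to0$ with $N\ge1/\alpha$, then*

$$\limsup\frac{\bar\Delta_\sigma}{\Delta^*}\le\frac65\left(\frac{\Gamma(5/3)}{\Gamma(4/3)}\right)^3<1.24.$$

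*Proof.* We replace the quadratic potential by the exact asymptotics of the excursion area. See Appendix G. ∎

Lastly, consider a general Markov source with values in $\{1,\dots,N\}$. Let $d_t=|X_t-\hat X_t|$, and define AoII by (2). Here we call a policy age-blind if its attempt probability is a fixed function of the pair $(X_t,\hat X_t)$.

**Theorem 4 (Long jumps).** *Fix $p_s\in(0,1]$. For all large $N$, there are an irreducible source on $\{1,2,N\}$ and a budget such that $\Delta^*=O(\sqrt N)$, while every feasible age-blind policy has $\bar\Delta_\phi\ge(N-2)/1152$.*

*Proof.* A brief large error is sometimes followed by a lasting small one. The current pair does not distinguish this event from an ordinary small error. See Appendix H. ∎

## IV. Numerical Results

For given $(L,q)$, both $\bar\Delta_\sigma$ and the bound in Proposition 1 come from tridiagonal linear systems of size $N-1$. No truncation of the AoII is needed. Table I gives their rounded values for $N=7$, $p_s=0.8$ and $\alpha=0.06$, a setting used in [3]. The last column is an upper bound on $\bar\Delta_\sigma/\Delta^*$, and the true ratio may be smaller.

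**Table I. The error-threshold policy and the lower bound**

| $p$ | $L$ | Attempt probability at $L$ | $\bar\Delta_\sigma$ | $rS/2$ | $2J/S$ |
|---|---|---|---|---|---|
| 0.1 | 2 | 0.93 | 3.04 | 1.68 | 1.81 |
| 0.2 | 2 | 0.05 | 4.77 | 3.00 | 1.59 |
| 0.3 | 3 | 0.31 | 5.95 | 3.74 | 1.59 |

## V. Conclusion

In the random-walk model of [3] with $N\ge3$, knowing the age lets the transmitter reduce AoII by at most one half, and this constant is exact. The guarantee is attained by the policy that is already optimal for instantaneous error. It does not extend to sources with long jumps. We have not determined the exact ratio in the low-power limit, and our results do not cover other mismatch or time penalties.

## Appendix A. Proof of Lemma 1

To reach zero from $d$, the mismatch must pass through $d-1$. Hence $x$ is non-increasing. Conditioning on the first slot gives $x_d=(1-q_d)Px(d)$. By reversibility, the numbers $\omega_dPx(d)$ then satisfy

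$$G_d=\mathbb 1\{d=1\}+\sum_{i\ge1}G_i(1-q_i)P_{i,d}.$$

This system has a unique solution because excursions end almost surely. This proves the first two identities in (3). Summing the system over the levels $d,\dots,n$ proves the third.

A renewal cycle has on average $1/(2p)=\omega_0x_0$ slots with $d^+=0$, and $\omega_dx_d$ slots with $d^+=d\ge1$. This gives $r$. A slot with mismatch $d$ adds $d$ to the AoII of every remaining slot of its excursion. This gives $J$.

For an error-threshold policy, (3) shows that $x$ is affine on $\{0,\dots,L\}$ with slope $-(V+p_sB)/p$. This is the first identity in (4). It also gives

$$m=\frac{L-1}2\Big(\frac1p+U\Big)+\omega_LU+V+B. \tag{8}$$

Since $h-Ph=1$ on $\{1,\dots,L-1\}$,

$$h(d)=md-\frac{d(d-1)}{2p},\qquad d\le L. \tag{9}$$

Substituting (8) into (9) gives the second identity in (4). ∎

We record one more formula for error-threshold policies. Let $R(i,d)$ be the expected number of remaining slots with mismatch $d$, starting from mismatch $i$. Suppose $d\le L$. The excursion reaches $d$ with probability $i/d$ if $i\le d$, by the gambler's ruin formula, and with probability $x_i/x_d$ if $i\ge d$. Since $R(1,d)=G_d$,

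$$R(i,d)=iG_d\quad(i\le d),\qquad R(i,d)=dG_d\,\frac{x_i}{x_d}\quad(i\ge d). \tag{10}$$

## Appendix B. Proof of Lemma 2

The limits satisfy $\pi=\rho P$. For $d\ge1$, the rate of deliveries at levels $d$ and above is therefore

$$F_d=\sum_{i\ge d}(\pi_i-\rho_i)=p\Big(\frac{\rho_{d-1}}{\omega_{d-1}}-\frac{\rho_d}{\omega_d}\Big).$$

The budget and the channel impose, respectively,

$$F_d\le p_s\alpha,\qquad (1-p_s)F_d\le p_s\sum_{i\ge d}\rho_i. \tag{11}$$

Under $\sigma$, the first inequality is tight for $d\le L$, and the second is tight for $d>L$.

Let $T_d=\sum_{i\ge d}(\rho_i-\rho_i^\sigma)$, so that $T_0=T_{n+1}=0$. Suppose that the minimum of $T$ is negative, and let $d$ be the smallest index attaining it. Then $\rho_{d-1}>\rho^\sigma_{d-1}$ and $\rho_d\le\rho_d^\sigma$, so $F_d>F_d^\sigma$. If $d\le L$, this contradicts the first inequality in (11). If $d>L$, it contradicts the second, because $T_d<0$.

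Hence $\rho$ dominates $\rho^\sigma$. Since $P$ is stochastically monotone, $\pi$ dominates $\pi^\sigma$. ∎

## Appendix C. Proof of Lemma 3

Use $A$ as the time variable. The stretched excursion under $\sigma$ is then a killed Markov chain with generator

$$Qv(d)=\frac{(1-q_d)Pv(d)-v(d)}{\gamma_d},\qquad v(0)=0.$$

We have $y(a)=e^{aQ}f(1)$ and $(-Q)^{-1}(i,d)=R(i,d)\gamma_d$. In particular, $\int_0^\infty y=M$.

*Monotonicity.* Let $s(d)=d$, and consider the Doob transform $\tilde Qv=s^{-1}Q(sv)$. It generates a birth-death chain on $\{1,\dots,n\}$ with killing rate

$$\frac{1-(1-q_d)Ps(d)/d}{\gamma_d}.$$

This rate equals $q_d/\gamma_d$ for $d<n$, and is at least $q_n/\gamma_n$ at $d=n$. The ratio $q_d/\gamma_d$ equals $0$ below $L$, $q/L$ at $L$, and $p_sd/l\ge2p_s/L$ above $L$. The killing rate is therefore non-decreasing.

Place the killed state above $n$. Two ordered copies of the chain stay ordered if they move independently until they meet, and the upper copy is killed whenever the lower one is. Thus the chain is stochastically monotone. Started from its lowest state, its law increases stochastically with time. Since $y(a)=e^{a\tilde Q}(f/s)(1)$ and $f/s$ is non-negative and non-increasing, $y$ is non-increasing.

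*First moment.* Let $d<L$. For $i>d$, reaching $d$ requires that the current slot have no delivery, so $x_i/x_d\le1-q_i$. Hence (10) gives $R(i,d)\le i(1-q_i)G_d$ for every $i$. We also have $c\,i\,\gamma_i(1-q_i)\le w_i$. By (7),

$$\int_0^\infty a\,y(a)\,da=\sum_{i,d}G_i\gamma_iR(i,d)\gamma_df(d)\le M\sum_iG_i\,i\,\gamma_i(1-q_i)\le kM.$$

A non-increasing integrable function is a mixture of indicators of intervals $[0,t]$. Since $(t-k)_+\le t^2/(4k)$, we conclude that

$$\int_k^\infty y(a)\,da\le\frac1{2k}\int_0^\infty a\,y(a)\,da\le\frac M2.\qquad∎$$

## Appendix D. Proof of Proposition 1

Fix a feasible policy and a sequence of horizons as in Lemma 2. Write $\Delta_t=Y_t+Z_t$, where $Y_t$ accumulates the increments $d-\gamma_d$ and $Z_t$ accumulates the increments $\gamma_d$. Let $\bar Y$ and $\bar Z$ be the lower limits of their expected time averages along this sequence.

*The part $Y$.* No policy can end an excursion before the channel is good or the mismatch returns to zero. Given the past and $d_t=d$, the remaining length is therefore stochastically at least its value under the always-update policy, whose mean is $\eta(d)$. Truncate this length at a constant, pass to the limit along the horizons, and then remove the truncation. We obtain

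$$\bar Y\ge\sum_d\pi_d(d-\gamma_d)\eta(d)\ge r\sum_{d>L}G_d(d-\gamma_d)\eta(d). \tag{12}$$

The second inequality follows from Lemma 2, because $(d-\gamma_d)\eta(d)$ is non-decreasing and $\pi_d^\sigma=rG_d$ for $d\ge1$.

*The part $Z$.* Stretch the slots independently of the system. Suppose that a slot with mismatch $d$ starts with area $A$ and has duration $\xi$. The integral of the area over this slot is $A\xi+\gamma_d\xi^2/2$. Given the slotted trajectory, its expectation is exactly $Z_t$, because $\mathbb E\xi=\mathbb E\xi^2/2=1$.

Every excursion is an initial segment of an *uninterrupted* excursion, which starts at mismatch $1$ and runs until it hits zero. Let

$$\Psi=\mathbb E\int(k-A)_+,$$

where the integral is over the stretched time of an uninterrupted excursion. Excursions start at rate $2p\rho_0$. The inequality $A\ge k-(k-A)_+$ and Lemma 2 give

$$\bar Z\ge k(1-\pi_0)-2p\rho_0\Psi\ge r(km-\Psi). \tag{13}$$

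To bound $\Psi$, consider the non-negative function

$$W(d,a)=\frac c2\,d\,(k-a)_+^2+f(d)(k-a)_+ .$$

Along an uninterrupted excursion, the pair $(d,A)$ has generator $P-I+\gamma_d\partial_a$. We have $Ps(d)\le s(d)$ for $s(d)=d\ge1$. Together with (6), this gives, for $d\ge1$ and $a\ne k$,

$$(P-I+\gamma_d\partial_a)W\le-(k-a)_+-\gamma_df(d)\,\mathbb 1\{a<k\}.$$

Dynkin's formula now yields

$$\Psi+\mathbb E\int\gamma_df(d)\,\mathbb 1\{A<k\}\le W(1,0)=\frac{ck^2}2+kf(1).$$

The expectation on the left can only decrease if we stop the excursion according to $\sigma$. It then equals $\int_0^ky$, which is at least $M/2$ by Lemma 3. Since $m-f(1)=ck$,

$$km-\Psi\ge\frac{ck^2+M}2 .$$

Combining this with (12) and (13) proves the proposition. ∎

If $\alpha\ge\alpha_0$, apply the argument for (12) with $\gamma\equiv0$. It gives $\bar\Delta_\phi\ge r\sum_dG_d\,d\,\eta(d)=\bar\Delta_\sigma$, so the always-update policy is optimal.

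## Appendix E. Proof of Lemma 4

Let $\varepsilon=h-\eta\ge0$. We have $J=M+\sum_dG_d\,d\,H(d)$ and $ck^2=k\sum_dG_dw_d$. By (3) and (7), $S-J=\Sigma_1+\Sigma_2+\Sigma_3$, where

$$\Sigma_1=c\sum_{d\le L}\omega_dx_d\,d^2\kappa_d,\qquad \Sigma_2=V\big(k-Lh(L)\big),$$

$$\Sigma_3=\sum_{d>L}G_d\Big[k+(d-2\gamma_d)\eta(d)-d\,\varepsilon(d)\Big].$$

From (4), (7) and $p\le1/3$, we also have

$$\frac1p\ge U+3LV,\qquad k=\kappa_L+\frac{h(L)}{cL}. \tag{14}$$

**Case 1: $L=n$.** Here $\Sigma_3=0$ and $h(n)=n^2U/2+nV$. By (14),

$$\Sigma_2=(n^2-1)V\Big(\frac n{12p}-\frac{nU}4-\frac V2\Big)\ge-(n^2-1)\frac n6UV.$$

Keeping only the term $d=n$ and using $cn^2\ge1$, we get

$$\Sigma_1\ge\frac{U\kappa_n}2\ge(n^2-1)\frac{n^2}8UV.$$

The sum is non-negative because $n\ge2$.

**Estimates for $L<n$.** Now $h(L)=lU+L(V+B)$. Subtracting the equations for $h$ and $\eta$ gives

$$\varepsilon(d)=(p_s-q_d)P\eta(d)+(1-q_d)P\varepsilon(d).$$

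The first term vanishes above $L$. For $d\le L$, it is at most $p_s(1-q_d)\eta(L)$ by (5). Also, (3) and (10) give $(1-q_d)R(L,d)=dU$ for $d\le L$. Hence

$$\varepsilon(L)\le p_s\eta(L)\,lU\le lU. \tag{15}$$

From $d>L$, the excursion reaches $L$ with probability $x_d/U$. Therefore, for $d>L$,

$$\varepsilon(d)=\varepsilon(L)\frac{x_d}U\le l\,x_d,\qquad \eta(d)\ge h(L)-\varepsilon(L)\ge LB,\qquad 2\gamma_d\le L\le d-1. \tag{16}$$

**Case 2: $L=1$.** Here $l=1$, $k=h(1)=U+V+B$ and $\Sigma_1=\Sigma_2=0$. Since $x$ is non-increasing and $x_i\le2G_i$,

$$d\,x_d\le\sum_{i=1}^dx_i\le U+2B.$$

By (16), each bracket in $\Sigma_3$ is at least $(U+B)+B-(U+2B)=0$.

**Case 3: $2\le L<n$.** Use $x_d\ge U$ for $d\le L$ and the identity $\sum_{d\le L}(d^5-d^3)=\frac43l^2(l-1)$. With (14), these give

$$\Sigma_1\ge\frac{l(l-1)}9\,\frac Up\ge\frac{l(l-1)}9U^2+\frac{L\,l(l-1)}3UV.$$

Since $\kappa_L=l(L-1)/(6p)$ and $k=\kappa_L+\frac{L+1}2h(L)$, we also have

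$$\Sigma_2=\frac{L-1}2V\Big(\frac l{3p}-lU-LV-LB\Big)\ge-\frac{l(L-1)}3UV-\frac{L(L-1)}2VB.$$

Adding the two bounds,

$$\Sigma_1+\Sigma_2\ge\frac{l(l-1)}9U^2-\frac{L(L-1)}2VB. \tag{17}$$

*Suppose first that $p_slU\le1$.* By (15), $\varepsilon(L)\le\eta(L)$. Hence $\varepsilon(d)\le\min\{\eta(d),h(L)/2\}$ for $d>L$. Each bracket in $\Sigma_3$ is then at least

$$k-2\gamma_d\,\varepsilon(d)\ge k-\frac L2h(L)\ge\kappa_L\ge\frac{L(L-1)}2V,$$

where the last step uses (14). Together with (17), this gives $S\ge J$.

*Suppose next that $p_slU>1$.* Then $p_s/p\ge p_sU>1/l$. By (3) and (4),

$$x_{L+1}\le U-\frac Bl,\qquad \frac1p\ge U+\frac{LB}l .$$

The second inequality gives

$$k\ge\frac{L+1}2\,lU+l(V+B)+\frac{L-1}6(lU+LB).$$

For $d>L$, we have $(d-L-1)x_d\le\sum_{L<i<d}G_i$, because $\omega_i=1$ for these $i$. Therefore

$$\sum_{d>L}G_d\,d\,\varepsilon(d)\le l\sum_{d>L}G_d\Big[(L+1)x_{L+1}+\sum_{L<i<d}G_i\Big]\le(L+1)B(lU-B)+\frac{lB^2}2 .$$

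Finally, $(d-2\gamma_d)\eta(d)\ge LB$ by (16). Insert these three estimates into $\Sigma_3$, add (17), and drop the remaining non-negative multiple of $VB$. We obtain

$$S-J\ge\frac{l(l-1)}9U^2-\frac{l(L+2)}3UB+\frac{5L^2+25L+12}{12}B^2 .$$

Since $l-1=(L+2)(L-1)/2$, this quadratic form is non-negative provided that

$$3L(L+1)(L+2)\le(L-1)(5L^2+25L+12).$$

The right side minus the left side is $(2L^3-12)+L(11L-19)$, which is positive for $L\ge2$. ∎

## Appendix F. Proof of Theorem 2

Let $q=\sqrt p$. For a policy that restarts with each excursion, let $m^+$ be the expected number of slots of an excursion that have no delivery. Let $m_1^+\le m^+$ count only those with mismatch $1$. An excursion ends without a delivery with probability $pm_1^+$. If the policy is idle at zero mismatch, it follows that

$$p_s\bar R=\frac{1-pm_1^+}{1/(2p)+m^+}. \tag{18}$$

Under $\sigma$, every slot of an excursion has delivery probability at least $q$. For a lower bound, count only the first stay at level $1$. Thus, under $\sigma$,

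$$\frac{1-q}{q+2p}\le m_1^+\le m^+\le\frac1q. \tag{19}$$

*A policy that uses the age.* Attempt exactly when $\Delta_t\ge\tau$, where $\tau=\lceil1/q\rceil+3$. Since $p\tau^2\to1$, for small $p$ this policy has

$$m^+\ge m_1^+\ge\sum_{i=0}^{\tau-2}(1-2p)^i\ge\tau-1-p\tau^2\ge\frac1q .$$

It is feasible by (18) and (19).

AoII increases strictly during an excursion, so the slots with $\Delta_t<\tau$ cost at most $\tau^2/2$ in total. The remaining slots cost at most $\sum_{i\ge1}(1-p_s)^{i-1}(\tau+iN)=O(\tau)$ in expectation. Excursions start at rate at most $2p$. Hence $\Delta^*\le p\tau^2+O(p\tau)=1+o(1)$.

*Age-blind policies.* Now let $G$, $h$, $m$ and $J$ refer to any feasible age-blind policy $\phi$. By Lemma 2, its excursion rate is at most that of $\sigma$. Hence (19) gives $m\ge m^+\ge(1-o(1))/q$. We also have

$$\bar\Delta_\phi\ge\frac J{m+1/(2p)},\qquad J\ge\frac{m^2}2,$$

where the second bound is Jensen's inequality. If $m\ge2/q$, these give $\bar\Delta_\phi\ge4-o(1)$.

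Suppose $m<2/q$, and put $B=m-G_1$. The expected number of runs in $\{d\ge2\}$ during an excursion is at most $pm$, and their expected total length is $B$. The Cauchy–Schwarz inequality gives $\sum_{d\ge2}G_dh(d)\ge B^2/(2pm)$. Therefore

$$J\ge(m-B)m+\frac{B^2}{pm}\ge m^2\Big(1-\frac{pm}4\Big)\ge\frac{1-o(1)}p .$$

It follows that $\bar\Delta_\phi\ge2-o(1)$, uniformly in $\phi$. ∎

## Appendix G. Proof of Theorem 3

*The policy $\sigma$.* Consider error-threshold policies with $L<n$ and $L\to\infty$. The following estimates are uniform in $q$ and $n$. Since $B\ge G_{L+1}\ge pU$, equation (4) gives $U,V,B=O(1/L)$. By (3), (8) and (9), for $d\le L$,

$$x_d=\frac{1-d/L}p+O(1/L),\qquad m=\frac L{2p}+O(1),\qquad h(d)=\frac{d(L-d)}{2p}+O(L).$$

For $d>L$, we have $h(d)\le1/p_s+h(L)=O(L)$. Summing the last identity in (3) over $d$ gives $p_s\sum_{d>L}dG_d\le1$. Hence the levels $d\ge L$ contribute $O(L)$ to $J$, and

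$$J\sim\frac{L^4}{60p^2},\qquad p_s\bar R=r(V+p_sB)\sim\frac{2p}{L^2}.$$

By continuity of the rate and uniqueness of $\sigma$, the policy $\sigma$ has $L\sim\sqrt{2p/(p_s\alpha)}<n$ for small $\alpha$.

*The lower bound.* Apply the counting argument for (13) directly to $\Delta_t$, without stretching the slots. For every $K>0$, it gives

$$\Delta^*\ge r\big(Km-\Psi_0(K)\big),\qquad \Psi_0(K)=\mathbb E\sum_t(K-\Delta_t)_+ ,$$

where the sum is over an uninterrupted excursion. We will take $K=O(\alpha^{-3/2})$. Reaching level $n$ requires $\Delta_t\ge n(n+1)/2>K$. We may therefore compute $\Psi_0(K)$ for the walk with no upper boundary.

For this walk started at $d$, let $u_z(d)$ be the Laplace transform, at $z>0$, of the area accumulated before hitting zero. Reversing paths gives

$$\mathbb E\sum_te^{-z\Delta_t}=\frac1p\sum_{d\ge1}u_z(d).$$

For Brownian motion with generator $p\,\partial^2$ started at $v$, the corresponding transform is $\mathrm{Ai}\big((z/p)^{1/3}v\big)/\mathrm{Ai}(0)$, where $\mathrm{Ai}$ is the Airy function [13]. By Donsker's theorem, $u_z(\lceil v(p/z)^{1/3}\rceil)\to\mathrm{Ai}(v)/\mathrm{Ai}(0)$ as $z\to0$, for each $v>0$.

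The function $u_z$ is non-increasing. It also satisfies $u_z(jd)\le u_z(d)^j$, since a descent from $jd$ consists of $j$ descents of size $d$. Dominated convergence therefore applies. Using $\int_0^\infty\mathrm{Ai}=1/3$ and $\mathrm{Ai}(0)=3^{-2/3}/\Gamma(2/3)$, we get

$$\mathbb E\sum_te^{-z\Delta_t}\sim Cz^{-1/3},\qquad C=\frac{\Gamma(2/3)}{(3p^2)^{1/3}} .$$

Karamata's Tauberian theorem [14] says that a measure on $[0,\infty)$ with this transform has mass asymptotic to $CK^{1/3}/\Gamma(4/3)$ on $[0,K]$. Integrating in $K$ gives $\Psi_0(K)\sim\frac34CK^{4/3}/\Gamma(4/3)$.

Choose $K=(m\,\Gamma(4/3)/C)^3$. Then

$$Km-\Psi_0(K)\sim\frac{Km}4\sim\frac{3L^4}{64p^2}\left(\frac{\Gamma(4/3)}{\Gamma(2/3)}\right)^3 .$$

Dividing $J$ by this quantity and using $\Gamma(5/3)=\frac23\Gamma(2/3)$ proves the theorem. ∎

## Appendix H. Proof of Theorem 4

Let $K=\sqrt N$. The source makes each of the moves $1\to2$, $1\to N$ and $2\to1$ with probability $1/K$. It moves $N\to2$ with probability $1/16$ and $N\to1$ with probability $15/16$. Otherwise it stays in place. Initially $X_0=\hat X_0=1$.

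The stationary law $\mu$ of the source satisfies $\mu_2=\frac{17}{16}\mu_1$ and $\mu_N=\mu_1/K$, so $\mu_1\ge1/3$. Take $\alpha=\mu_N/(8p_s)$. A feasible policy then delivers at rate at most $\mu_N/8$.

*A policy that uses the history.* Attempt in two situations:

- when $(X,\hat X)=(2,1)$ and the current excursion contains a visit to $N$;
- when $(X,\hat X)=(1,2)$.

Deliveries of the two kinds alternate, and each delivery of the first kind follows its own move $N\to2$. The delivery rate is thus at most $2\mu_N/16$, so the policy is feasible.

After a visit to $N$, an attempt is made at least every other slot until the excursion ends. The expected remaining length is then $O(1/p_s)$. At every other slot of an excursion, the mismatch is $1$ and the expected remaining length is $O(K+1/p_s)$. Hence $\Delta^*=O(K+N\mu_N)=O(\sqrt N)$.

*Age-blind policies.* The pair $(X,\hat X)$ is now a finite Markov chain, so expected long-run frequencies exist. Among the slots with $X=1$, let $\theta_j$ be the fraction that end with estimate $j$. At least one of the following cases holds.

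- **$\theta_N\ge1/4$.** The mismatch equals $N-1$ with frequency at least $1/12$, and the claim follows.
- **$\theta_1\ge1/2$.** The pair $(2,1)$ is entered at rate at least $\mu_N/2$. Its delivery probability must be below $1/K$, since otherwise at least half of these stays would contain a delivery, which exceeds the budget. The pair $(N,1)$ is visited at rate at least $\mu_N/2$.
- **$\theta_2\ge1/4$.** The pair $(1,2)$ has frequency at least $K\mu_N/4$, so its delivery probability is at most $1/(2K)$. The pair $(N,2)$ is visited at rate at least $\mu_N/4$.

In each of the last two cases, the indicated visits to $N$ occur without a delivery at rate at least $\mu_N/8$. With probability at least $1/16$, such a visit is followed by the pair $(2,1)$ or $(1,2)$, respectively. That pair is left with probability at most $3/K$ per slot, and $\Delta_t\ge N-2$ throughout the stay. Therefore

$$\bar\Delta_\phi\ge\frac{\mu_N}8\cdot\frac1{16}\cdot\frac K3\,(N-2)\ge\frac{N-2}{1152}.\qquad∎$$
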